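# Local averaging for BSDEs with measurable diffusion coefficients: gradient estimates and martingale representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a strong Markov diffusion in $\mathbb R^d$ with bounded measurable coefficients and a uniformly elliptic diffusion matrix. No continuity is assumed, so uniqueness in law may fail. We prove that the gradients of forward-in-time local averages of a potential with bounded source converge at a polynomial rate, in the $L^2$ norm defined by the law of $X$. The exponent depends only on the dimension and on the bounds of the coefficients. It follows that every such diffusion has the martingale representation property. For Markovian BSDEs with a Lipschitz driver and a $C^2_b$ terminal condition, we obtain higher integrability and $L^2$ time regularity of the gradient. In fixed dimension, a Picard scheme with local averaging then computes the solution and its gradient from polynomially many exact draws of $X$.

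---

The BSDE solver of Gobet and Labart [4] alternates Picard iterations with a local averaging step. Their note [5] estimates the error of this step, for a function and for its gradient, in $L^2$ norms weighted by the law of the forward diffusion. The function is assumed to be $C^{1,2}$, and the constants involve derivatives of the diffusion coefficient.

We show that, for solutions of BSDEs, these norms allow polynomial rates with no regularity of the coefficients. The features of the result are the following:

- the coefficients are only measurable, bounded and uniformly elliptic, with no restriction on the dimension or on the ellipticity ratio;
- the estimates hold for every strong Markov solution of the martingale problem and for every initial law;
- the existence of the gradient and the martingale representation property are conclusions, not assumptions.

The $L^2$ time regularity of the control process is the basic tool in the numerical analysis of BSDEs. It is due to Zhang [18] for Lipschitz coefficients, and was extended to irregular terminal functions in [6]. Gradient estimates are also available under a condition of small mean oscillation [10], or under a Cordes condition (see [15] for its use in multiscale computations). For general measurable coefficients, the classical tools are the Hölder estimate of Krylov and Safonov [11] and Lin's $W^{2,\delta}$ estimate [12], where $\delta$ is small. They do not give $L^2$ convergence of gradients under the law of $X$. To our knowledge, the results below are new in this generality.

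## 1 Definitions

We use the following notation.

- Points of $\mathbb R\times\mathbb R^d$ are written $z=(t,x)$. The operator $\nabla$ acts on $x$, and $L=\frac12a:D^2+b\cdot\nabla$.
- The horizon $T>0$ and the bound $\kappa\ge1$ are fixed, and $\beta=16\kappa^3$.
- $C$ denotes a constant depending only on $d,\kappa,T$. Other dependences are shown by a subscript. In Section 4 the constants do not depend on $T$.

**Hypothesis 1.** The functions $a$ and $b$ are Borel, $a$ is symmetric, $\kappa^{-1}I\le a\le\kappa I$ and $|b|\le\kappa$. We are given a Borel family $(\mathbb P_z)$ of laws on continuous paths, strong Markov for the right-continuous canonical filtration. Under $\mathbb P_{t,x}$, we have $X_t=x$, and
$$N_s=X_s-x-\int_t^sb(r,X_r)\,dr$$
is a martingale with $d\langle N\rangle_s=a(s,X_s)\,ds$.

Such a family exists for all these coefficients [8, 9]. It need not be unique when $d\ge3$ [14]. A family given on $[0,T]$ is extended to all times by Brownian motion.

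Let $\pi$ be a probability measure on $\mathbb R^d$ and $\mathbb P=\int\mathbb P_{0,x}\,\pi(dx)$. We write $(\mathcal F_t)$ for the usual augmentation of the canonical filtration. By a time shift, every estimate under $\mathbb P$ also holds under $\mathbb P_{t,x}$, uniformly in $(t,x)\in[0,T]\times\mathbb R^d$.

**Definition 1.1 (Norms).** The occupation measure is $\mu(A)=\mathbb E\int_0^\infty\mathbf 1_A(t,X_t)\,dt$. We set
$$\|F\|^2=\mathbb E\int_0^Te^{\beta s}|F(s,X_s)|^2ds,\qquad \|F\|_*^2=\sup_{0\le t\le T,\ x}\ \mathbb E_{t,x}\int_t^Te^{\beta s}|F(s,X_s)|^2ds,$$
and $\|v\|_1^2=\|v\|^2+\|\nabla v\|^2$. Up to normalization, the norms of [5] correspond to $\pi(dx)\propto e^{-c|x|}dx$.

**Definition 1.2 (Potentials).** Let $F$ be Borel, zero for $t\notin[0,T]$, with $\|F\|_*<\infty$. Its potential is
$$u_F(t,x)=\mathbb E_{t,x}\int_t^\infty F(s,X_s)\,ds .$$

**Definition 1.3 (Operator $K_h$).** Fix a smooth probability density $k$ supported in $[3,4]\times[-1,1]^d$. For $0<h\le1$, let
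$$k_h(s,y)=h^{-d-2}k(s/h^2,y/h),\qquad K_hv(z)=\int k_h(z'-z)\,v(z')\,dz' .$$

**Remark 1.4.** Unlike the time kernel of [5], $k$ is not even: it only uses later times. This matches the time lag in Harnack's inequality.

**Hypothesis 2.** The function $g$ is $C^2$, and $g,\nabla g,D^2g$ are bounded by $\kappa$. The driver $f$ is Borel, $|f(t,x,0,0)|\le\kappa$, and
$$|f(t,x,y,v)-f(t,x,y',v')|\le\kappa(|y-y'|+|v-v'|).$$

We consider the BSDE
$$Y_t=g(X_T)+\int_t^Tf(s,X_s,Y_s,U_s)\,ds-\int_t^TU_s\cdot dN_s. \tag{1.1}$$
If $dN=\sigma\,dW$, the usual control process is $Z=\sigma^\top U$. A driver that is Lipschitz in $(Y,Z)$ is therefore covered, after enlarging $\kappa$.

**Definition 1.5 (The scheme).** The parameters are $h\le1$, $n\ge1$, $A\ge1$ and $\lambda\ge1$. Put $B=[0,T+4]\times[-A,A]^d$, $f_\lambda=(-\lambda)\vee f\wedge\lambda$ and $u^0=0$. Given $u^j$, let $F^j=f_\lambda(\cdot,u^j,\nabla u^j)$, and use fresh randomness as follows.

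- Draw independent uniform points $z_i=(t_i,x_i)\in B$, for $1\le i\le n$.
- If $t_i<T$, draw $s_i$ uniformly in $[t_i,T]$ and $(X_{s_i},X_T)$ under $\mathbb P_{z_i}$, independently for each $i$. Set $\xi_i=g(X_T)+(T-t_i)F^j(s_i,X_{s_i})$.
- If $t_i\ge T$, set $\xi_i=g(x_i)$.

The next iterate is
$$u^{j+1}(z)=\frac{|B|}n\sum_{i=1}^nk_h(z_i-z)\,\xi_i .$$

This is a Picard scheme with regression, as in [1, 4]. It uses no control variate.

## 2 Main results

**Theorem 2.1.** *Assume Hypothesis 1. There is $\gamma=\gamma(d,\kappa)\in(0,1)$ with the following property. For every bounded $F$, there is a Borel function $\nabla u_F$, independent of $\pi$, such that*
$$u_F(t,X_t)=u_F(0,X_0)-\int_0^tF(s,X_s)\,ds+\int_0^t\nabla u_F(s,X_s)\cdot dN_s,\qquad t\le T, \tag{2.1}$$
*and*
$$\|K_hu_F-u_F\|_1\le Ch^\gamma\|F\|_\infty,\qquad 0<h\le1. \tag{2.2}$$

By (2.2), $\nabla u_F$ agrees with the classical gradient whenever the latter exists and is continuous. The proof occupies Sections 4 and 5.

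**Theorem 2.2.** *Under Hypothesis 1, every square integrable $(\mathcal F_t)$-martingale is the sum of its initial value and a stochastic integral with respect to $N$. Each $\mathbb P_{0,x}$ is an extreme point of the set of solutions of the martingale problem started at $(0,x)$.*

The link between representation and extremality is due to Jacod and Yor [7]. Extremal solutions and Markov selections are studied in [16]. The point of Theorem 2.2 is that, under uniform ellipticity, it applies to every strong Markov solution.

**Theorem 2.3.** *Assume Hypotheses 1 and 2. Equation (1.1) has a unique square integrable solution. It has the form $Y_t=u(t,X_t)$, $U_t=\nabla u(t,X_t)$, where $u$ is continuous and bounded by $C$, and where $u$ and the Borel function $\nabla u$ do not depend on $\pi$. Extend $u$ by $g$ for $t>T$, and put $\gamma'=\gamma/(2+\gamma)$. Then:*

1. $\displaystyle\mathbb E\int_0^T|U_t|^{2+\gamma}dt\le C$.
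2. $\|K_hu-u\|_1\le Ch^{\gamma'}$ *for $0<h\le1$.*
3. *For every partition $(t_i)$ of $[0,T]$ with mesh $\Delta\le1$,*
$$\sum_i\mathbb E\int_{t_i}^{t_{i+1}}|U_t-\bar U_i|^2dt\le C\Delta^{2\gamma'/5},\qquad \bar U_i=\mathbb E\Big[\frac1{t_{i+1}-t_i}\int_{t_i}^{t_{i+1}}U_s\,ds\ \Big|\ \mathcal F_{t_i}\Big].$$

Assertion 1 is a nondivergence counterpart of the estimate of Meyers [13], with $\mu$ in place of Lebesgue measure. Assertion 3 has to be stated for $U$ rather than $Z$, since $Z=\sigma^\top U$ inherits the oscillations of $\sigma$. Theorems 2.2 and 2.3 are proved in Section 6.

**Theorem 2.4.** *Assume Hypotheses 1 and 2, and $\int e^{c_0|x|}\pi(dx)<\infty$ for some $c_0>0$. There is $p=p(d,\kappa)$ with the following property. For $0<\varepsilon<1/2$, the parameters of Definition 1.5 can be chosen so that, with $J=\lceil\log_2(1/\varepsilon)\rceil$,*
$$\mathbb E\|u^J-u\|_1^2\le C_\pi\varepsilon^2 .$$
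*The scheme uses at most $C_\pi\varepsilon^{-p}$ draws of $X$, evaluations of $f,g,k,\nabla k$, and arithmetic operations. If $\pi=\delta_x$, then $Y_0$ is obtained with mean square error $C_\pi\varepsilon^2$ within the same budget. The constant $C_\pi$ depends on $\pi$ only through $c_0$ and the above integral.*

The proof is in Section 7.

**Remark 2.5.** We do not compute $\gamma$ or $p$, and we make no claim of efficiency as $d$ or $\kappa$ grows. Theorem 2.4 counts exact draws of $X$, not the work needed to produce one. For smooth coefficients, it shows that their oscillations affect this bound only through the cost of a draw.

**Remark 2.6.** The proof measures how well the martingale part of $u_F$ is approximated by integrals of piecewise constant functions. We show that refining the partition by a fixed factor removes a fixed fraction of the error, up to a lower order term. The iteration is Widman's hole filling [17]. Energy inequalities weighted by a Green function appear in [2, 3]. The new step is Lemma 4.1: a caloric function whose local regression slopes on $N$ are small has little energy in a smaller box.

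## 3 Properties of caloric functions and potentials

A *cell* $Q$ of side $r\le1$ and corner $(t_0,x_0)$ is the image of $[0,1)^{1+d}$ under $(t,x)\mapsto(t_0+r^2t,x_0+rx)$. Put $\ell=6d$. We denote by $Q^*$, $D$ and $D_0$ the images, under the same map, of
$$[0,6)\times[-\ell,\ell)^d,\qquad[0,6)\times(-\ell,\ell)^d,\qquad[0,5]\times B(0,5\sqrt d).$$
The box $Q^*$ is tiled by $m=6(2\ell)^d$ translates of $Q$. We also write $\mathcal C_r(z)=[t,t+r^2)\times B(x,r)$.

A bounded Borel function $v$ is *caloric* in a cylinder if $v(z)=\mathbb E_zv(\tau,X_\tau)$ at each point of the cylinder, where $\tau$ is the exit time of $(s,X_s)$.

We recall the estimates of Krylov and Safonov [11]. Their probabilistic proof uses the strong Markov property and a hitting estimate valid for all Itô processes with the bounds of Hypothesis 1. See [9] for caloric functions of strong Markov solutions.

**Lemma 3.1.** *There is $\alpha=\alpha(d,\kappa)\in(0,1)$ such that the following holds, with constants independent of $T$.*

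1. *If $v$ is caloric in $\mathcal C_r(z)$ and $s\le r\le1$, then $\operatorname{osc}_{\mathcal C_s(z)}v\le C(s/r)^\alpha\operatorname{osc}_{\mathcal C_r(z)}v$.*
2. *If $v\ge0$ is caloric in $D$, $z,z'\in D_0$ and $t'-t\ge\delta^2r^2$, then $v(z')\le C_\delta v(z)$.*

**Lemma 3.2.** *We have $|u_F|\le C\|F\|_*$ and $\operatorname{osc}_{\mathcal C_s(z)}u_F\le Cs^{\alpha/2}\|F\|_*$ for $s\le1$.*

*Proof.* The first bound is the Cauchy–Schwarz inequality. In $\mathcal C_r(z)$, the function $u_F$ is the sum of a caloric function bounded by $C\|F\|_*$ and of $z'\mapsto\mathbb E_{z'}\int_{t'}^\tau F\,ds$. The latter is bounded by $r\|F\|_*$. Apply Lemma 3.1 with $r=\sqrt s$. ∎

For a continuous martingale $S$, square integrable on bounded intervals, define
$$\nu_S(A)=\mathbb E\int_0^\infty\mathbf 1_A(t,X_t)\,d\langle S\rangle_t,\qquad c_S(A)=\mathbb E\int_0^\infty\mathbf 1_A(t,X_t)\,d\langle S,N\rangle_t\in\mathbb R^d .$$
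We use $c_S(A)$ only for bounded $A$. The Kunita–Watanabe inequality gives
$$|c_S(A)|^2\le\kappa\,\mu(A)\,\nu_S(A). \tag{3.1}$$

We call a continuous function $w$ *driftless on $Q^*$* if, under every $\mathbb P_z$,
$$w(s,X_s)=w(z)+S_s-\int_t^sG(r,X_r)\,dr,$$
with $S$ as above and $G=0$ on $Q^*$. Such a function is caloric in $D$. With $\tau$ the exit time from $D$, set
$$I_Q(z)^2=\mathbb E_z|w(\tau,X_\tau)-w(z)|^2,\qquad z\in D.$$

**Lemma 3.3.** *Let $w$ be driftless on $Q^*$. If $z,z'\in D_0$ and $t'-t\ge\delta^2r^2$, then*
$$|w(z')-w(z)|\le C_\delta I_Q(z). \tag{3.2}$$
*Moreover,*
$$\int_DI_Q^2\,d\mu\le6r^2\nu_S(Q^*). \tag{3.3}$$

*Proof.* Fix $z$. The function $v(z')=\mathbb E_{z'}|w(\tau,X_\tau)-w(z)|^2$ is nonnegative and caloric in $D$. Jensen's inequality and Lemma 3.1 give
$$|w(z')-w(z)|^2\le v(z')\le C_\delta v(z)=C_\delta I_Q(z)^2.$$

Now fix $t\ge0$, and let $\tau_t$ be the first exit from $D$ after $t$. On $\{(t,X_t)\in D\}$, the Markov property gives
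$$I_Q(t,X_t)^2=\mathbb E[\langle S\rangle_{\tau_t}-\langle S\rangle_t\mid\mathcal F_t].$$
Hence $\mathbb E[(\mathbf 1_DI_Q^2)(t,X_t)]\le\nu_S(Q^*)$. Integrate over the time section of $D$, which has length $6r^2$. ∎

## 4 Proof of Theorem 2.1: a local estimate

Let $1/\rho$ be an integer, and tile $Q^*$ by cells $q$ of side $\rho r$. With the convention $0/0=0$, put
$$\Gamma_S=\sum_{q\subset Q^*}\frac{|c_S(q)|^2}{\mu(q)} .$$

**Lemma 4.1.** *For every $\theta>0$, there are $\rho$ and $C_\theta$, depending only on $\theta,d,\kappa$, such that every $w$ driftless on $Q^*$ satisfies*
$$\nu_S(Q)\le\theta\,\nu_S(Q^*)+C_\theta\Gamma_S .$$

Parabolic scaling preserves the bounds on $a$ and multiplies $b$ by $r\le1$. We may thus assume $Q=[0,1)^{1+d}$. The process now starts at some time that need not be $0$. Let $t_*$ be the larger of this time and $0$. If $t_*\ge1$, then $\nu_S(Q)=0$, so we assume $t_*<1$.

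Let $0<\rho\le\delta\le1/(10\sqrt d)$. We write $\nu^*=\nu_S(Q^*)$ and
$$Q'=[0,2)\times(-2,2)^d,\qquad\bar w=w(4,0),\qquad O=[4-\delta^2,4]\times\bar B(0,4\delta\sqrt d).$$
Define
$$\eta=\sup_O|w-\bar w|,\qquad\Phi(y)=\big((|y-\bar w|-\eta)_+\big)^2 .$$
The function $\Phi$ is convex and $\Phi'$ is $2$-Lipschitz. Both $\Phi(w)$ and $\Phi'(w)$ vanish on $O$.

### 4.1 Study of $\nu_S(Q)$

Choose a smooth function $\chi$ on $\{t\ge0\}$, equal to $1$ on $Q$ and supported in $Q'$. Apply Itô's formula to $\chi^2(w-\bar w)^2$ between $t_*$ and $2$. The final value is zero and the initial value is nonnegative. Therefore
$$\mathbb E\int\chi^2d\langle S\rangle\le C\int_{Q'}(w-\bar w)^2d\mu+4\Big|\mathbb E\int\chi\,(w-\bar w)\,\nabla\chi\cdot d\langle S,N\rangle\Big| .$$
By the Kunita–Watanabe and Young inequalities,
$$\nu_S(Q)\le C\int_{Q'}(w-\bar w)^2d\mu\le C\eta^2\mu(Q')+C\int_{Q'}\Phi(w)\,d\mu .$$

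Let $z\in Q'$. By (3.2), $|w-w(z)|\le CI_Q(z)$ on $[3,5]\times B(0,1)$. This set contains $\mathcal C_1(4-\delta^2,0)$, while $O\subset\mathcal C_{5\delta\sqrt d}(4-\delta^2,0)$. Lemma 3.1 gives $\eta\le C\delta^\alpha I_Q(z)$. We square this inequality, integrate over $z\in Q'$ and use (3.3). It follows that
$$\nu_S(Q)\le C\delta^{2\alpha}\nu^*+C\int_{Q'}\Phi(w)\,d\mu. \tag{4.1}$$

### 4.2 Study of $\int_{Q'}\Phi(w)\,d\mu$

We use a standard barrier whose support shrinks into $O$. For $0\le t\le4$, set
$$s=\delta^2+4d(4-t),\qquad y=(s-|x|^2)_+,\qquad\psi=y^3s^{-j}.$$
Where $y>0$, we have $|x|^2=s-y\le17d$, and
$$\frac{s^j}y(\partial_t+L)\psi=\frac{4dj\,y^2}s-\big(12d+3\operatorname{tr}a+6\,b\cdot x\big)y+12\,x^\top ax\ \ge\ \frac{4dj\,y^2}s-Cy+\frac{12s}\kappa .$$
Fix $j=j(d,\kappa)$ large enough for the last expression to be nonnegative. Then $\psi$ is $C^2$, its support lies in $D$, and $(\partial_t+L)\psi\ge0$. On $Q'$ we have $y\ge4d$, so $\psi\ge1/C$ there.

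Apply Itô's formula to $t\,\psi\,\Phi(w)$ between $t_*$ and $4$. The final value is zero, because $\psi(4,\cdot)$ is supported in the top face of $O$. The initial value is nonnegative. The terms coming from the convexity of $\Phi$ and from $(\partial_t+L)\psi$ are nonnegative. Hence
$$0\ge\int_{[0,4)\times\mathbb R^d}\psi\,\Phi(w)\,d\mu+\mathcal T,$$
where
$$\mathcal T=\mathbb E\int H(t,X_t)\cdot d\langle S,N\rangle_t,\qquad H=\Phi'(w)\Psi,\qquad\Psi=t\,\nabla\psi\,\mathbf 1_{\{0\le t<4\}} .$$
The stochastic integrals have zero mean, since their integrands are bounded. We have proved
$$\int_{Q'}\Phi(w)\,d\mu\le C|\mathcal T|. \tag{4.2}$$

### 4.3 Study of $\mathcal T$

Let $\Sigma$ be the union of the cells $q$ that meet $\{0\le t<4,\ \psi>0\}$. Then $\Sigma\subset D_0$, and $q^*\subset Q^*$ for each of these cells.

We first bound $\Phi'(w)$ at a point $z\in\Sigma$. Suppose $t\ge4-\delta^2$. The cell of $z$ meets $\{\psi>0\}$ at a time at least $4-2\delta^2$, so
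$$|x|\le\delta\sqrt{1+8d}+\rho\sqrt d\le4\delta\sqrt d .$$
Thus $z\in O$ and $\Phi'(w(z))=0$. If instead $t<4-\delta^2$, then (3.2) gives
$$|\Phi'(w(z))|\le2|w(z)-\bar w|\le C_\delta I_Q(z).$$
By (3.3),
$$\int_\Sigma\Phi'(w)^2d\mu\le C_\delta\nu^*. \tag{4.3}$$

Next, let $z_q$ be the corner of $q$ translated by $(4\rho^2,0)$. Lemma 3.3, applied to the cell $q$, gives
$$\int_q|w-w(z_q)|^2d\mu\le C\rho^2\nu_S(q^*).$$
Each point belongs to at most $m$ of the boxes $q^*$. Therefore
$$\sum_{q\subset\Sigma}\int_q|w-w(z_q)|^2d\mu\le C\rho^2\nu^*. \tag{4.4}$$

The function $\Psi$ is bounded and Lipschitz on $[0,4)\times\mathbb R^d$, with constant $C_\delta$. On a cell $q\subset\Sigma$, the difference between $H$ and the constant $\Phi'(w(z_q))\Psi(\text{corner of }q)$ is therefore at most
$$C_\delta\big(\rho|\Phi'(w)|+|w-w(z_q)|\big).$$
Let $\bar H$ be equal, on each cell, to the $\mu$-average of $H$ on that cell. Both $H$ and $\bar H$ vanish outside $\Sigma$. From (4.3) and (4.4),
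$$\int|\bar H|^2d\mu\le C_\delta\nu^*,\qquad\int|H-\bar H|^2d\mu\le C_\delta\rho^2\nu^* .$$

The contribution of $\bar H$ to $\mathcal T$ is $\sum_q\bar H|_q\cdot c_S(q)$, which we bound by the Cauchy–Schwarz inequality. We bound the contribution of $H-\bar H$ by the Kunita–Watanabe inequality. This yields
$$|\mathcal T|\le C_\delta(\nu^*\Gamma_S)^{1/2}+C_\delta\rho\,\nu^*. \tag{4.5}$$

### 4.4 Conclusion

Together, (4.1), (4.2) and (4.5) give
$$\nu_S(Q)\le(C\delta^{2\alpha}+C_\delta\rho)\,\nu^*+C_\delta(\nu^*\Gamma_S)^{1/2}.$$
Choose first $\delta$, then $\rho$, so that the first coefficient is at most $\theta/2$. Young's inequality completes the proof of Lemma 4.1. ∎

## 5 Proof of Theorem 2.1: term $\|\nabla K_hu_F-\nabla u_F\|$

In this section $\|F\|_*<\infty$, but $F$ need not be bounded. Write $u=u_F$ and
$$M_t=u(t,X_t)-u(0,X_0)+\int_0^tF(s,X_s)\,ds .$$
By Lemma 3.2, $M$ is a continuous martingale. It is constant after $T$, and $\mathbb E\langle M\rangle_T\le T\|F\|^2$. Hence the measure $\zeta=F^2\mu+\nu_M$ has mass at most $C\|F\|^2$.

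The *excess* of a bounded Borel set $A$ is
$$e(A)=\min_{V\in\mathbb R^d}\nu_{M-V\cdot N}(A).$$
Let $V_A$ be the minimizer, with $V_A=0$ if $\mu(A)=0$. The excess is superadditive on disjoint sets, and $e\le\nu_M$.

The function being minimized is quadratic in $V$. Its quadratic part is given by the matrix $\int_Aa\,d\mu$, which lies between $\kappa^{-1}\mu(A)I$ and $\kappa\mu(A)I$. Completing the square gives, for every $V$,
$$\frac{|c_{M-V\cdot N}(A)|^2}{\mu(A)}\le\kappa\big(\nu_{M-V\cdot N}(A)-e(A)\big),\qquad|V_A|^2\mu(A)\le\kappa\,\nu_M(A). \tag{5.1}$$

### 5.1 Study of $e(Q)$

Let $Q$ be a cell of side $r$. Put $V=V_{Q^*}$ and $G=F+V\cdot b$. We decompose
$$u=V\cdot x+w+\tilde w,\qquad\tilde w(z)=\mathbb E_z\int_t^\infty(G\mathbf 1_{Q^*})(s,X_s)\,ds. \tag{5.2}$$
The function $\tilde w$ is continuous, by Lemma 3.2 with a larger horizon. Its martingale part $\tilde M$ satisfies
$$\mathbb E\langle\tilde M\rangle_\infty\le\mathbb E\Big(\int_0^\infty(G\mathbf 1_{Q^*})(s,X_s)\,ds\Big)^2\le6r^2\int_{Q^*}G^2d\mu\le Cr^2\zeta(Q^*).$$
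The last step uses (5.1).

The function $w$ is driftless on $Q^*$, with martingale part $S=M-V\cdot N-\tilde M$. By (3.1) and (5.1),
$$\begin{aligned}
e(Q)&\le2\nu_S(Q)+Cr^2\zeta(Q^*),\\
\nu_S(Q^*)&\le2e(Q^*)+Cr^2\zeta(Q^*),\\
\Gamma_S&\le2\kappa\Big(e(Q^*)-\sum_{q\subset Q^*}e(q)\Big)+Cr^2\zeta(Q^*).
\end{aligned} \tag{5.3}$$
Apply Lemma 4.1 with $\theta=1/(8m)$. We obtain $\rho$ and $C_1$, depending only on $d$ and $\kappa$, such that
$$e(Q)\le\frac1{2m}e(Q^*)+C_1\Big(e(Q^*)-\sum_{q\subset Q^*}e(q)\Big)+Cr^2\zeta(Q^*). \tag{5.4}$$

### 5.2 Study of the averaged excess

For a box $A$, define
$$\mathcal E(A)=\frac1{|A|}\int_{\mathbb R^{1+d}}e(z+A)\,dz .$$
Since $e\le\nu_M$, we have $\mathcal E(A)\le C\|F\|^2$. By superadditivity, $\mathcal E(A')\le\mathcal E(A)$ whenever $A$ is tiled by translates of $A'$.

Write $\mathcal E(r)$ for the value on $[0,r^2)\times[0,r)^d$, for any $r>0$. If $Q$ has side $r$, then
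$$\mathcal E(\rho r)\le\mathcal E(r),\qquad\mathcal E(Q^*)\le\mathcal E(2\ell r).$$
Integrate (5.4) over all translates of $Q$, and divide by $|Q|$. This gives
$$\mathcal E(r)\le\tfrac12\mathcal E(Q^*)+C_1m\big(\mathcal E(Q^*)-\mathcal E(\rho r)\big)+Cr^2\|F\|^2 .$$
Moving the term $C_1m\,\mathcal E(\rho r)$ to the left, we get
$$\mathcal E(\rho r)\le\vartheta\,\mathcal E(2\ell r)+Cr^2\|F\|^2,\qquad\vartheta=\frac{C_1m+1/2}{C_1m+1}<1,\qquad r\le1 .$$

Choose $0<\gamma\le\alpha/2$ such that $\vartheta(2\ell/\rho)^{2\gamma}<1$. For $r_0>0$, the quantity $\Xi=\sup_{r\ge r_0}r^{-2\gamma}\mathcal E(r)$ is finite. It satisfies $\Xi\le\vartheta(2\ell/\rho)^{2\gamma}\Xi+C\|F\|^2$. Hence
$$\mathcal E(r)\le Cr^{2\gamma}\|F\|^2\qquad\text{for all }r>0 .$$

Finally, $m\mathcal E(Q^*)$ is the average of $\sum_Qe(Q^*)$ over all translates of a grid of cells of side $r$. For every $r\le1$, we can thus fix a grid such that
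$$\sum_Qe(Q^*)\le Cr^{2\gamma}\|F\|^2. \tag{5.5}$$

### 5.3 Study of $\nabla K_ru$

Put
$$\omega(r)=\sup_z\mathbb E_z\int_t^{t+6r^2}|F(s,X_s)|\,ds .$$

**Proposition 5.1.** *There is a Borel function $V$ such that $M_t=\int_0^tV(s,X_s)\cdot dN_s$ for $t\le T$. For each $r\le1$, there is a function $R_r$ such that, on $[0,T]\times\mathbb R^d$,*
$$|V-\nabla K_ru|\le R_r+C\,\frac{\omega(r)}r,\qquad\|R_r\|\le Cr^\gamma\|F\| .$$

*Proof.* On each cell $Q$ of the grid in (5.5), set $V^r=V_{Q^*}$. By (5.1), $\|V^r\|\le C\|F\|$. Moreover,
$$\mathbb E\Big\langle M-\int V^r\cdot dN\Big\rangle_T\le\sum_Qe(Q^*)\le Cr^{2\gamma}\|F\|^2 .$$
By ellipticity, $V^r$ is Cauchy for $\|\cdot\|$ as $r\to0$. Its limit $V$ represents $M$, and $\|V-V^r\|\le Cr^\gamma\|F\|$.

Let $z\in Q$, and use the decomposition (5.2). The support of $k_r(\cdot-z)$ lies in $D_0$, at times at least $t+3r^2$. On this support,
$$|w-w(z)|\le CI_Q(z),\qquad|\tilde w|\le\omega(r)+6\kappa r^2|V_{Q^*}| ,$$
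where the first bound is (3.2). The operator $\nabla K_r$ annihilates constants and maps $V_{Q^*}\cdot x$ to $V_{Q^*}$. Therefore
$$|\nabla K_ru(z)-V^r(z)|\le C\,\frac{I_Q(z)}r+Cr|V^r(z)|+C\,\frac{\omega(r)}r .$$
On $Q$, define $R_r=|V-V^r|+CI_Q/r+Cr|V^r|$. By (3.3), (5.3) and (5.5),
$$\sum_Qr^{-2}\int_QI_Q^2\,d\mu\le C\sum_Q\big(e(Q^*)+r^2\zeta(Q^*)\big)\le Cr^{2\gamma}\|F\|^2 .$$
This proves the bound on $R_r$. ∎

### 5.4 Conclusion

If $F$ is bounded, then $\omega(r)\le6r^2\|F\|_\infty$. Proposition 5.1 gives
$$\|V-\nabla K_ru\|\le Cr^\gamma\|F\|_\infty .$$
Define $\nabla u_F=\lim_j\nabla K_{2^{-j}}u$ where this limit exists, and $0$ elsewhere. This function does not depend on the starting point. The errors above are summable along $r=2^{-j}$. Hence, for every initial law and starting time, $\nabla u_F=V$ almost everywhere for the occupation measure.

This proves (2.1) and the gradient part of (2.2). The bound on $K_hu_F-u_F$ follows from Lemma 3.2, since $\gamma\le\alpha/2$. ∎

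## 6 Proof of Theorems 2.2 and 2.3

### 6.1 Martingale representation

Let $t<s$ and $\phi\in C^2_b$. By Itô's formula,
$$\mathbb E_{t,x}\phi(X_s)=\phi(x)+u_{L\phi}(t,x),$$
where the potential has horizon $s$. Theorem 2.1 shows that $\phi(X_s)-\mathbb E_{t,X_t}\phi(X_s)$ is a stochastic integral over $[t,s]$ with respect to $N$. Such integrals form a closed subspace of $L^2$. The statement therefore extends to bounded Borel $\phi$.

Consider a product $\prod_{i\le n}\phi_i(X_{t_i})$ of bounded functions, with $0=t_0<\dots<t_n$. Apply the previous statement to the last factor. The other factors are $\mathcal F_{t_{n-1}}$-measurable and can be moved inside the integral. What remains is a product with one date fewer. By induction, the product is a function of $X_0$ plus a stochastic integral.

These products span a dense subspace of $L^2$, which proves the representation. For $\pi=\delta_x$, it also shows that $\mathcal F_0$ is trivial. Extremality follows from the theorem of Jacod and Yor [7]: if $\mathcal F_0$ is trivial and all martingales are stochastic integrals of $N$, then the law is extremal among those under which $N$ is a local martingale. ∎

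### 6.2 Construction of the solution

For bounded $F$, apply Itô's formula to $e^{\beta t}u_F(t,X_t)^2$, using (2.1) and
$$2|u_FF|\le\frac\beta2u_F^2+\frac2\beta F^2 .$$
We obtain, for every initial law and starting time,
$$\|u_F\|_1^2\le\frac{2\kappa}\beta\|F\|^2=\frac1{8\kappa^2}\|F\|^2. \tag{6.1}$$

Let $\mathcal B$ be the closure of the bounded Borel functions for $\|\cdot\|_*$, modulo functions of norm zero. It is complete, because a series with summable norms converges almost everywhere for each occupation measure.

For bounded $F$, the functions $\nabla K_hu_F$ are bounded, and (2.2) is uniform in the starting point. Thus $\nabla u_F\in\mathcal B^d$. By (6.1), the map $F\mapsto\nabla u_F$ extends continuously to $\mathcal B$. Both (2.1) and (6.1) remain valid, and $\nabla u_F$ is the function $V$ of Proposition 5.1.

The map
$$F\longmapsto Lg+f(\cdot,\ g+u_F,\ \nabla g+\nabla u_F)$$
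sends $\mathcal B$ into itself. By (6.1), it is Lipschitz with constant $1/2$. Its fixed point $F$ satisfies $\|F\|_*\le C$. Set
$$u=g+u_F,\qquad\nabla u=\nabla g+\nabla u_F .$$
Itô's formula for $g$ and (2.1) show that this pair solves (1.1). Lemma 3.2 shows that $u$ is continuous and bounded by $C$. The computation leading to (6.1), applied to the difference of two square integrable solutions, proves uniqueness.

### 6.3 Bound for $\mathbb E\int_0^T|U_t|^{2+\gamma}dt$

For the fixed point $F$, the Cauchy–Schwarz inequality gives $\omega(r)\le Cr$. Also $|\nabla K_ru_F|\le C/r$. By Proposition 5.1, there is a constant $C_2\ge1$ such that, $\mu$-almost everywhere on $\{t\le T\}$,
$$|\nabla u|\le\frac{C_2}r+R_r,\qquad\|R_r\|\le Cr^\gamma .$$
Chebyshev's inequality gives
$$\mu\big(t\le T,\ |\nabla u|>2C_2/r\big)\le Cr^{2+2\gamma},\qquad0<r\le1 .$$
Integrating this tail bound proves assertion 1, uniformly in the starting point.

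### 6.4 Bound for $\|K_hu-u\|_1$

Since $|F|\le C(1+|\nabla u|)$, assertion 1 and Hölder's inequality improve the bound on $\omega$ to
$$\omega(r)\le Cr^{2-2/(2+\gamma)}=Cr^{1+\gamma'} .$$
Proposition 5.1 and Lemma 3.2 now give $\|K_hu_F-u_F\|_1\le Ch^{\gamma'}$. As $\|K_hg-g\|_1\le Ch$, assertion 2 follows.

### 6.5 Bound for the time regularity

Let $v=\nabla K_hu$. Since $u$ is bounded, $|\nabla v|\le Ch^{-2}$ and $|\partial_tv|\le Ch^{-3}$. For $t\in[t_i,t_{i+1}]$, it follows that
$$\mathbb E|v(t,X_t)-v(t_i,X_{t_i})|^2\le C(\Delta h^{-4}+\Delta^2h^{-6}).$$
The variable $\bar U_i$ is the best $\mathcal F_{t_i}$-measurable approximation of $U$ on this interval. Comparing it with $v(t_i,X_{t_i})$, we bound the sum in assertion 3 by
$$C\big(h^{2\gamma'}+\Delta h^{-4}+\Delta^2h^{-6}\big).$$
Take $h=\Delta^{1/5}$ and use $2\gamma'<1$. This completes the proof of Theorem 2.3. ∎

## 7 Proof of Theorem 2.4

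Condition on the first $j$ steps of the scheme, and set $\tilde u^j=g+u_{F^j+Lg}$. Then $\mathbb E[\xi_i\mid z_i]=\tilde u^j(z_i)$ and $|\xi_i|\le C\lambda$. The conditional mean of $u^{j+1}$ is therefore $K_h(\tilde u^j\mathbf 1_B)$.

### 7.1 Bound for $\|\tilde u^j-u\|_1$

Assertion 1 of Theorem 2.3 gives $\|(f-f_\lambda)(\cdot,u,\nabla u)\|\le C\lambda^{-\gamma/2}$. Hence
$$\|F^j-f(\cdot,u,\nabla u)\|\le\sqrt2\,\kappa\,\|u^j-u\|_1+C\lambda^{-\gamma/2}. \tag{7.1}$$
By (6.1),
$$\|\tilde u^j-u\|_1\le\tfrac12\|u^j-u\|_1+C\lambda^{-\gamma/2}.$$

### 7.2 Bound for $\mathbb E\|u^{j+1}-\tilde u^j\|_1^2$

There are three contributions.

- *Averaging.* Since $|F^j+Lg|\le C\lambda$, Theorem 2.1 gives $\|K_h\tilde u^j-\tilde u^j\|_1\le C\lambda h^\gamma$.
- *Truncation in space.* On $[0,T]\times[-A+1,A-1]^d$, the functions $K_h(\tilde u^j\mathbf 1_B)$ and $K_h\tilde u^j$ coincide, as do their gradients. Elsewhere on $[0,T]\times\mathbb R^d$, they and their gradients are bounded by $C\lambda/h$. Since $\sup_{t\le T}\mathbb Ee^{c_0|X_t|}\le C_\pi$, their distance is at most $C_\pi\lambda h^{-1}e^{-c_0A/2}$.
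- *Sampling.* At each point, the conditional variances of $u^{j+1}$ and $\nabla u^{j+1}$ are bounded by
$$C\,\frac{\lambda^2|B|}n\int\big(k_h^2+|\nabla k_h|^2\big)\le C\,\frac{\lambda^2A^d}{n\,h^{d+4}} .$$

### 7.3 Conclusion

Put $\epsilon_j=(\mathbb E\|u^j-u\|_1^2)^{1/2}$. Then $\epsilon_0\le C$, and the preceding bounds give
$$\epsilon_{j+1}\le\frac{\epsilon_j}2+C_\pi\Big(\lambda^{-\gamma/2}+\lambda h^\gamma+\frac\lambda he^{-c_0A/2}+\lambda\sqrt{\frac{A^d}{n\,h^{d+4}}}\Big).$$
Choose
$$\lambda=\varepsilon^{-2/\gamma},\qquad h=\Big(\frac\varepsilon\lambda\Big)^{1/\gamma},\qquad A=1+\frac2{c_0}\log\frac\lambda{h\varepsilon},\qquad n=\Big\lceil\frac{\lambda^2A^d}{\varepsilon^2h^{d+4}}\Big\rceil .$$
Each term in the parentheses is at most $\varepsilon$, so $\epsilon_J\le C_\pi\varepsilon$. The scheme uses at most $Jn$ draws and $CJn^2$ other operations. Both are bounded by $C_\pi\varepsilon^{-p}$, for some $p=p(d,\kappa)$.

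Finally, let $\pi=\delta_x$. Average $\lceil\lambda^2\varepsilon^{-2}\rceil$ further responses $\xi$, all started at $(0,x)$ and built with $F^J$. Their conditional mean is $\tilde u^J(0,x)$, and
$$|\tilde u^J(0,x)-Y_0|\le C\|F^J-f(\cdot,u,\nabla u)\| .$$
By (7.1), this bias is at most $C_\pi\varepsilon$ in $L^2$. The conditional variance of the average is at most $C\varepsilon^2$. Enlarging $p$ to cover these draws completes the proof. ∎
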